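# A Change of Controller Coordinates Can Trap Every Sufficient-Decrease Method in LQG Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Quadratic Gaussian (LQG) control has a benign landscape: over full-order policies, all local minima and all non-degenerate stationary points are globally optimal. We prove limits on turning these facts into guarantees for local search. Fix $\sigma>0$ and consider all sequences of stabilizing policies in which each step lowers the cost by at least $\sigma$ times the gradient norm times the step length. This class includes gradient descent with Armijo or Wolfe line search, and it puts no further restriction on directions or step lengths.

Take any plant of order $n$ that satisfies the standard assumptions and has a single input or a single output. We show that *every* suboptimal minimal stabilizing policy of order at least $2n+3$ has a realization near which *all* such sequences are trapped. Their costs stay bounded away from the optimum, and their gradients stay bounded away from zero. Order $n+3$ suffices for policies whose cost is below the optimal reduced-order cost, whereas at order $n$ no such policy is trapped. For arbitrary multivariable plants, we construct open traps of arbitrarily high cost whenever the plant can be stabilized with three fewer states. This covers the full-order problem for every stable plant with $n\ge3$.

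## 1 Introduction

Convergence proofs for direct policy search usually have two parts. One shows that stationary points are globally optimal, and the other shows that local search approaches a stationary point. For the linear quadratic regulator (LQR), both parts are available, because the cost is gradient dominated and coercive [5, 6].

For LQG control, the first part is now well understood. Over full-order policies, minimal stationary points are globally optimal [3]. Zheng, Pai and Tang extended this to non-degenerate stationary points [1, 2], and Zheng and Tang recently excluded all spurious local minima [4]. The second part is more delicate. As observed in [1, Section 4.1], the cost can stay finite at the boundary of the stabilizing set, where it resembles the function $y^2/x$. The first question in the conclusion of [1] asks for conditions under which local search converges to stationary points. It notes that the theory of Absil, Mahony and Andrews [7] does not apply directly.

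One might expect a careful line search, a good initial controller, or additional controller states to supply such a condition. We show that even all three together do not.

### 1.1 Our contributions

We study all sequences that satisfy the descent inequality of [7] with a fixed constant $\sigma$. A *$\sigma$-trap* is an open set of initial policies from which all these sequences keep the gradient bounded away from zero and the cost above a given height. We work in continuous time, under the assumptions of [1].

1. **Trapping realizations of overparameterized policies.** Suppose the plant has order $n$ and a single input or a single output. Every suboptimal minimal stabilizing policy of order $q\ge 2n+3$ is similar to a policy in a $\sigma$-trap of suboptimal height (Theorem 4.1). The height is explicit and independent of $\sigma$. For costs below the optimal cost of order $n-1$, the same holds for $q\ge n+3$, and it is false for $q=n$. In these ranges, no assumption on the transfer function of a suboptimal initial policy can guarantee convergence.

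2. **Traps for multivariable plants and full-order policies.** Suppose the plant can be stabilized by a strictly proper policy of order $q-3$. Then policies of order $q$ contain $\sigma$-traps of every height (Theorem 5.1). This applies with $q=n$ to every stable plant with $n\ge3$. Almost all policies in these full-order traps are minimal and non-degenerate.

Both results use one mechanism. In suitable coordinates, descent nearly conserves the sum of the closed-loop poles and one value of the controller's transfer function. Under these two constraints the cost has no stationary point. The main work is to make this statement uniform near the stability boundary and at infinity.

### 1.2 Related work

**Landscape and algorithms for LQG control.** The results in [1–4] concern stationary points inside the stabilizing set, and [4, 8] explain how to escape saddles. Our trajectories never have small gradients, so these tools are never triggered. Kraisler and Mesbahi [9] pointed out that poor coordinates make gradient descent ill-conditioned, and proved local convergence for a coordinate-invariant method. Umenberger et al. [10] combine regularization with reconditioning for output estimation. Our results show that coordinates can decide whether local search converges to an optimum at all.

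**Loss of stability and jamming.** The closest results that we know concern particular flows in other problems. Liu [11] exhibits finite-time boundary collisions of the LQR gradient flow under rank-deficient excitation, and [12] shows finite-time loss of stability in linear quadratic games. Splitting off a critical mode, as we do in Appendix B, is also the starting point of [11]. That line searches can jam at a kink of a nonsmooth function is classical [13, 14]. Here the cost is analytic on its domain, and the obstruction applies to a whole class of algorithms. In Theorem 4.1 it also applies to every suboptimal initial transfer function of large enough order.

**Rational approximation.** We use the Youla parameterization [15] and the Takenaka–Malmquist basis [16]. The divisibility argument in Appendix A is in the spirit of the interpolation conditions for $\mathcal H_2$ approximation [17].

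### 1.3 Paper outline

Section 2 defines traps, and Section 3 explains the mechanism. Sections 4 and 5 present the two main results, and Section 6 concludes. Technical proofs are in Appendices A and B.

**Notations.** Vectors, matrices and coefficient vectors of polynomials carry the Euclidean norm. For a rational matrix $\mathbf G$, we write $\|\mathbf G\|_2^2=\frac1{2\pi}\int\|\mathbf G(i\omega)\|^2d\omega\in[0,\infty]$. Pairs such as $(N,d)$ are stacked as columns.

## 2 Motivations and Problem Statement

### 2.1 LQG policy optimization

Consider the plant
$$\dot x=Ax+Bu+W^{1/2}w,\qquad y=Cx+V^{1/2}v,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and independent unit white noises $w,v$. The running cost is $x^{\mathsf T}Qx+u^{\mathsf T}Ru$. The following assumption holds throughout.

**Assumption 1.** We have $Q,W\succeq0$ and $R,V\succ0$. The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.

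A policy $\mathsf K=(A_{\mathsf K},B_{\mathsf K},C_{\mathsf K})$ of order $q$ is the controller $\dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y$, $u=C_{\mathsf K}\xi$, with $\xi\in\mathbb R^q$. Its closed-loop matrices are
$$A_{\rm cl}=\begin{bmatrix}A&BC_{\mathsf K}\\ B_{\mathsf K}C&A_{\mathsf K}\end{bmatrix},\quad B_{\rm cl}=\begin{bmatrix}W^{1/2}&0\\0&B_{\mathsf K}V^{1/2}\end{bmatrix},\quad C_{\rm cl}=\begin{bmatrix}Q^{1/2}&0\\0&R^{1/2}C_{\mathsf K}\end{bmatrix}.$$
Let $\mathcal C_q$ be the open set of policies for which $A_{\rm cl}$ is Hurwitz. On this set the average cost is the analytic function
$$J(\mathsf K)=\|C_{\rm cl}(sI-A_{\rm cl})^{-1}B_{\rm cl}\|_2^2 .$$
It is invariant under the similarity transformations $\mathscr T_T(\mathsf K)=(TA_{\mathsf K}T^{-1},TB_{\mathsf K},C_{\mathsf K}T^{-1})$.

Put $J_q^\star=\inf_{\mathcal C_q}J$, with $J_q^\star=\infty$ if $q<0$ or $\mathcal C_q=\varnothing$. This quantity is nonincreasing in $q$ and equals the optimal cost $J^\star$ for $q\ge n$. An optimal policy is $(A-BF-LC,\,L,\,-F)$, where $F$ is the LQR gain and $L$ is the Kalman gain [15, Theorem 14.7].

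### 2.2 Descent sequences and traps

**Definition 2.1.** Let $\sigma\in(0,1)$. A sequence $(\mathsf K_t)$ in $\mathcal C_q$ is a *$\sigma$-descent sequence* if, for all $t$,
$$J(\mathsf K_t)-J(\mathsf K_{t+1})\ge\sigma\,\|\nabla J(\mathsf K_t)\|\,\|\mathsf K_{t+1}-\mathsf K_t\|. \tag{1}$$

This is the primary descent condition of [7]. Suppose each search direction makes an angle of cosine at least $c_1$ with $-\nabla J$, and each step passes the Armijo test with constant $c_2$. Then (1) holds with $\sigma=c_1c_2$. With such a line search, the class contains gradient descent, greedy coordinate descent, and preconditioned methods with bounded condition numbers. Steps may be long, and they may jump across destabilizing policies. The paper [1] uses the cost $\sqrt J$. A $\sigma$-descent sequence for $\sqrt J$ is a $\sigma/2$-descent sequence for $J$, so this makes no difference.

**Definition 2.2.** A nonempty open set $\mathcal U\subset\mathcal C_q$ is a *$\sigma$-trap of height $H$* if there is $\gamma_0>0$ such that every $\sigma$-descent sequence starting in $\mathcal U$ satisfies
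$$J(\mathsf K_t)\ge H,\qquad \|\nabla J(\mathsf K_t)\|\ge\gamma_0\qquad\text{for all }t.$$

The next result describes what happens in a trap and where traps cannot lie.

**Proposition 2.1.** *Let $\mathsf K_0\in\mathcal C_q$ lie in a $\sigma$-trap.*

1. *Every $\sigma$-descent sequence from $\mathsf K_0$ converges. For gradient descent with backtracking from a fixed trial step and Armijo constant in $[\sigma,1)$, the limit lies in $\partial\mathcal C_q$.*
2. *The gradient flow from $\mathsf K_0$ reaches $\partial\mathcal C_q$ in finite time.*
3. *We have $J(\mathsf K_0)\ge J^\star_{q-1}$.*

*Proof.* By (1), the sequence has length at most $J(\mathsf K_0)/(\sigma\gamma_0)$, so it converges. For gradient descent, the step sizes therefore tend to zero. Backtracking step sizes are bounded below near any point of $\mathcal C_q$, so the limit is not in $\mathcal C_q$.

Along the flow, the gradient does not vanish on any compact time interval. A sufficiently fine sample of that interval thus satisfies (1), and it can be continued by repeating its last point. Hence $\|\nabla J\|\ge\gamma_0$ along the flow. Its lifetime and length are finite, so it tends to some $\bar{\mathsf K}\in\partial\mathcal C_q$.

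By Fatou's lemma, the closed-loop transfer matrix of $\bar{\mathsf K}$ has squared norm at most $J(\mathsf K_0)$, so it has no imaginary poles. Let $\mathsf K'$ be a minimal realization of $\bar{\mathsf K}$. Its closed-loop eigenvalues are among those of $\bar{\mathsf K}$. They are also poles, because a minimal policy gives a minimal closed loop (see [1, Appendix A.5], whose argument does not use stability). So $\mathsf K'$ is stabilizing. It follows that $\mathsf K'$ has order less than $q$ and cost at most $J(\mathsf K_0)$. ∎

**Remark 2.1 (Normalization).** The linear map $\mathsf K\mapsto(A_{\mathsf K},B_{\mathsf K}V^{1/2},R^{1/2}C_{\mathsf K})$ converts the problem into one with $R=I$ and $V=I$. It commutes with similarity transformations, and it changes $\sigma$ by at most its condition number. Our theorems hold for every $\sigma$, so we assume $R=I$ and $V=I$ in their proofs.

## 3 Fast Parameters and the Damping Budget

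### 3.1 Fast and slow parameters

Fix $1\le k<q$. The *fast parameters* $\theta$ of a policy are the first $k$ columns of $C_{\mathsf K}$ and the first $k$ entries of row $k+1$ of $A_{\mathsf K}$. All other entries form the *slow parameters* $\eta$. The diagonal of $A_{\mathsf K}$ is slow, and hence so is the sum of the closed-loop poles.

**Lemma 3.1.** *Let $M\ge1$ and $T=\operatorname{diag}(M^2I_k,\,1,\,MI_{q-k-1})$. Then $\|\nabla J(\mathscr T_T(\mathsf K))\|\ge M^2\|\nabla_\theta J(\mathsf K)\|$. If $(\mathscr T_T(\mathsf K_t))$ is a $\sigma$-descent sequence, then*
$$J(\mathsf K_t)-J(\mathsf K_{t+1})\ge\sigma\|\nabla_\theta J(\mathsf K_t)\|\max\{\|\theta_{t+1}-\theta_t\|,\;M\|\eta_{t+1}-\eta_t\|\}. \tag{2}$$

*Proof.* The map $\mathscr T_T$ multiplies each fast entry by $M^{-2}$ and each slow entry by at least $M^{-1}$. The gradient bound follows from $J\circ\mathscr T_T=J$. A transformed step has length at least $\max\{M^{-2}\|\theta_{t+1}-\theta_t\|,\,M^{-1}\|\eta_{t+1}-\eta_t\|\}$. Substituting both bounds into (1) gives (2). ∎

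Poor scaling alone does not produce a trap. Ordinarily $\nabla_\theta J$ becomes small, and the slow parameters then start to move. We need coordinates in which $\nabla_\theta J$ cannot become small.

### 3.2 A lower bound from the total damping

**Lemma 3.2.** *Let $\mathbf G=\nu/\chi$ be a real, strictly proper rational vector. Suppose the roots of $\chi$ lie in the closed left half-plane and sum to $-\alpha<0$. Then, for every $\zeta>\alpha$,*
$$\|\mathbf G\|_2^2\ge\frac{(\zeta-\alpha)^2}{2\alpha}\,\|\mathbf G(-\zeta)\|^2 .$$

*Proof.* We may assume that the norm is finite and cancel the imaginary roots, which leaves $\alpha$ unchanged. Write the remaining roots as $-\lambda_k$, with $a_k=\operatorname{Re}\lambda_k>0$. The Takenaka–Malmquist functions
$$\varphi_k(s)=\frac{\sqrt{2a_k}}{s+\lambda_k}\prod_{l<k}\frac{s-\bar\lambda_l}{s+\lambda_l}$$
form an orthonormal basis of the strictly proper functions with denominator $\chi$. Put
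$$r_k=\frac{|\zeta+\lambda_k|^2}{|\zeta-\lambda_k|^2}=1+\frac{4\zeta a_k}{|\zeta-\lambda_k|^2}\le\Big(\frac{\zeta+a_k}{\zeta-a_k}\Big)^2 .$$
Then $2\zeta|\varphi_k(-\zeta)|^2=(r_k-1)\prod_{l<k}r_l$, and these terms telescope. The function $a\mapsto\log\frac{\zeta+a}{\zeta-a}$ is convex on $[0,\zeta)$ and vanishes at $0$, so it is superadditive. Therefore
$$\sum_k|\varphi_k(-\zeta)|^2=\frac{\prod_kr_k-1}{2\zeta}\le\frac1{2\zeta}\Big[\Big(\frac{\zeta+\alpha}{\zeta-\alpha}\Big)^2-1\Big]=\frac{2\alpha}{(\zeta-\alpha)^2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

Superadditivity is the source of the traps. When $\alpha$ and $\mathbf G(-\zeta)$ are fixed, it is cheapest to give all the damping to one pole. The other poles are pushed to the imaginary axis.

**Example 3.1 (A sharp corner).** Take $\alpha=1$, $\zeta=2$ and
$$\mathbf G(s)=\frac{(s+2)(s+c)}{s^2+s+d}-1,\qquad d>0 .$$
Then $\mathbf G(-2)=-1$, and a direct computation gives
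$$2\|\mathbf G\|_2^2=1+c^2+\frac{3c^2+(d-c)^2}{d}.$$
This is the quadratic-over-linear singularity of [1, Remark 4.1], tilted by a linear term. The infimum is approached only at the marginally stable point $c=d=0$. The cost grows at least linearly away from that point. ∎

## 4 Trapping Realizations of Overparameterized Policies

### 4.1 Main technical result

**Theorem 4.1.** *Let $\mathsf K^\circ\in\mathcal C_q$. Suppose that $p=1$ and $\mathsf K^\circ$ is controllable, or that $m=1$ and $\mathsf K^\circ$ is observable. Suppose also that*
$$J^\star<J(\mathsf K^\circ)<J^\star_{2n+2-q}. \tag{3}$$
*Then there is $H>J^\star$ with the following property. For every $\sigma\in(0,1)$, there is an invertible $T$ such that $\mathscr T_T(\mathsf K^\circ)$ lies in a $\sigma$-trap of height $H$. Moreover, this property holds for every*
$$H<J^\star+\frac{\|R^{1/2}(C_{\mathsf K^\circ}B_{\mathsf K^\circ}+FL)V^{1/2}\|^2}{2\,|\operatorname{tr}A+\operatorname{tr}A_{\mathsf K^\circ}|}. \tag{4}$$

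For $q\ge2n+3$, the upper bound in (3) is infinite, so every suboptimal minimal policy qualifies. For $q=n+3$, the admissible costs form the interval $(J^\star,J^\star_{n-1})$. By Proposition 2.1, no policy of order $n$ with cost in this interval lies in any trap. Thus three extra states turn a range of costs in which no policy can be trapped into one in which every minimal policy can.

**Example 4.1.** Consider the scalar plant of [1, Example 4.1], with $A=-1$ and all other data equal to $1$. Here $J^\star=6\sqrt2-8$ and $J_0^\star=1/2$. No first-order policy with cost below $1/2$ lies in a trap. Every suboptimal controllable fourth-order policy with cost below $1/2$ has a trapped realization. From order five on, the upper bound on the cost is unnecessary. ∎

Transposing the plant and the policy, and exchanging $(Q,R)$ with $(W,V)$, preserves costs, distances and similarity. It therefore suffices to treat $p=1$. Note that (3) forces $q\ge n+3$.

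### 4.2 Polynomial coordinates

Let $\chi_L=\det(sI-A+LC)$ and $\chi_F=\det(sI-A+BF)$. Both are Hurwitz. Define the polynomial matrices
$$\Pi=\chi_L\Big(I+\begin{bmatrix}F\\-C\end{bmatrix}(sI-A+LC)^{-1}\begin{bmatrix}B&L\end{bmatrix}\Big),$$
$$\Pi'=\chi_F\Big(I-\begin{bmatrix}F\\-C\end{bmatrix}(sI-A+BF)^{-1}\begin{bmatrix}B&L\end{bmatrix}\Big).$$
The state-space inversion formula gives
$$\Pi\Pi'=\chi_L\chi_FI,\qquad \Pi=s^nI+\text{lower-order terms}. \tag{5}$$

The *pair* of a policy is $(N,d)$, where $d=\det(sI-A_{\mathsf K})$ and $N/d$ is the transfer function of the policy. Put $(\nu,\chi)=\Pi\,(N,d)$. Then
$$\chi=\det(sI-A)\,\big(d-C(sI-A)^{-1}BN\big)$$
is the characteristic polynomial of $A_{\rm cl}$. It has degree $\ell=n+q$, and $\deg\nu<\ell$.

The matrix $\Pi/\chi_L$ maps $(u,y)$ to $(u+F\hat x,\,y-C\hat x)$, where $\hat x$ is the Kalman estimate. So the policy can be written as $u=-F\hat x+\mathbf G\,(y-C\hat x)$, with Youla parameter $\mathbf G=\nu/\chi$. For stabilizing policies, the classical identity from [15, Theorems 14.7 and 14.8 and their proof] reads
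$$J=J^\star+\|\nu/\chi\|_2^2. \tag{6}$$
We also regard $J$ as a function of the pair, with differential $DJ$.

Quantities belonging to $\mathsf K^\circ$ carry the superscript $\circ$. Write $\alpha=-\operatorname{tr}A_{\rm cl}=d_{q-1}-\operatorname{tr}A$, where $d_{q-1}$ is the coefficient of $s^{q-1}$ in $d$. By (3), $\mathbf G^\circ\ne0$. Choose $\zeta>\alpha^\circ$ such that $d^\circ$ and $\mathbf G^\circ$ are nonzero at $-\zeta$, and so is $N^\circ$ unless $N^\circ\equiv0$. This excludes only finitely many values. Fix $H$ and $\Lambda$ with
$$J^\star<H<J^\star+\frac{(\zeta-\alpha^\circ)^2}{2\alpha^\circ}\|\mathbf G^\circ(-\zeta)\|^2,\qquad J(\mathsf K^\circ)<\Lambda<J^\star_{2n+2-q}. \tag{7}$$
The coefficient of $s^{\ell-1}$ in $\nu$ is $C_{\mathsf K}B_{\mathsf K}+FL$. Hence every $H>J^\star$ that satisfies (4) also satisfies (7) for large $\zeta$.

The nearly conserved quantity will be
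$$\iota=(d_{q-1},\kappa),\qquad \kappa=N(-\zeta)/d(-\zeta)\in\mathbb R^m .$$
We have $\iota^\circ\ne0$. Indeed, either $\kappa^\circ\neq0$, or $N^\circ\equiv0$ and then $d^\circ$ is Hurwitz. Both $\alpha$ and $\mathbf G(-\zeta)$ are continuous functions of $\iota$ near $\iota^\circ$. We can therefore choose $\alpha_1<\zeta$ and a closed ball $\mathcal B\not\ni0$ centered at $\iota^\circ$ on which
$$0<\alpha\le\alpha_1,\qquad J^\star+\frac{(\zeta-\alpha)^2}{2\alpha}\|\mathbf G(-\zeta)\|^2\ge H .$$

Let $\mathcal S$ be the set of pairs of policies in $\mathcal C_q$ with $J\le\Lambda$, $d(-\zeta)\ne0$ and $\iota\in\mathcal B$. By Lemma 3.2 and (6), $J\ge H$ on $\mathcal S$. The variations of a pair that preserve $\iota$ are
$$(\delta N,\delta d)=\big((s+\zeta)f_1+\kappa f_2,\;f_2\big),\qquad \deg f_1,\ \deg f_2\le q-2 . \tag{8}$$
Let $\Gamma(N,d)$ be the norm of the linear functional $(f_1,f_2)\mapsto DJ[\delta N,\delta d]$.

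**Lemma 4.1.** *We have $\inf_{\mathcal S}\|(N,d)\|\,\Gamma(N,d)>0$.*

**Lemma 4.2.** *The ratio $\|DJ\|/(1+\Gamma)$ is bounded on every bounded subset of $\mathcal S$.*

Lemma 4.1 is the core of the argument. Approximate stationarity would produce a nonzero polynomial of degree at most $4n+2$ that vanishes at all closed-loop poles and their mirror images. Condition (3) makes these too numerous. Lemma 4.2 lets us perturb the slow parameters even though $DJ$ is unbounded near the boundary. Both are proved in Appendix A.

### 4.3 Proof of Theorem 4.1

**Step 1: The realization.** Since $d^\circ(-\zeta)\ne0$, the vector $e=(A_{\mathsf K^\circ}+\zeta I)^{-1}B_{\mathsf K^\circ}$ exists, and $(A_{\mathsf K^\circ},e)$ is controllable. After a similarity transformation, $e$ is the last unit vector and the policy has the form
$$A_{\mathsf K}=\begin{bmatrix}0&I_{q-1}\\-d_0&-d_1\ \cdots\ -d_{q-1}\end{bmatrix},\quad B_{\mathsf K}=(A_{\mathsf K}+\zeta I)e,\quad C_{\mathsf K}=[c_0\ \cdots\ c_{q-1}]. \tag{9}$$
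Take $k=q-1$ in Section 3.1. The fast parameters are $-d_0,\dots,-d_{q-2}$ and $c_0,\dots,c_{q-2}$. The vector $(A_{\mathsf K}+\zeta I)e$ does not depend on them, so (9) holds on the whole slice $\eta=\eta^\circ$. On this slice,
$$N=(s+\zeta)\sum_{l<q}c_ls^l-c_{q-1}d,\qquad c_{q-1}=-\kappa^\circ. \tag{10}$$
Thus the pair is affine in $\theta$, and its variations are exactly (8) with $\kappa=\kappa^\circ$.

**Step 2: The fast gradient.** Let $\mathcal D(\rho,\delta)$ be the set of stabilizing policies with
$$1+\|\theta\|\le\rho,\qquad\|\eta-\eta^\circ\|\le\delta,\qquad J\le\Lambda .$$
We claim that there is $\gamma>0$, independent of $\rho$, such that for each $\rho$ and all sufficiently small $\delta$,
$$J\ge H,\qquad\|\nabla_\theta J\|\ge\frac{\gamma}{1+\|\theta\|}\qquad\text{on }\mathcal D(\rho,\delta). \tag{11}$$

Fix $\rho$ and let $\delta\to0$. All limits in this step are uniform on $\mathcal D(\rho,\delta)$. Since $\alpha\to\alpha^\circ$, eventually $|\chi(-\zeta)|\ge(\zeta-\alpha_1)^\ell$. So $(N,d)(-\zeta)$ stays away from zero. The pair is a polynomial function of $(\theta,\eta)$, and (10) gives $N(-\zeta)-\kappa^\circ d(-\zeta)\to0$. Hence $d(-\zeta)$ stays away from zero and $\kappa\to\kappa^\circ$. For small $\delta$, the pairs therefore lie in a bounded subset of $\mathcal S$, and $J\ge H$.

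The derivative of the pair with respect to $\theta$ differs from the map (8) by $o(1)$. Lemma 4.2 gives
$$\|\nabla_\theta J\|\ge\Gamma-o(1)\|DJ\|\ge\Gamma-o(1)(1+\Gamma).$$
By Lemma 4.1, $\Gamma$ is bounded below on bounded subsets of $\mathcal S$. So the right side is eventually at least $\Gamma/2$. By (10), we also eventually have $\|(N,d)\|\le C_0(1+\|\theta\|)$, with $C_0$ independent of $\rho$. Lemma 4.1 now yields (11).

**Step 3: The trap.** Set $\rho=(2+\|\theta^\circ\|)\exp(\Lambda/(\sigma\gamma))$. Choose $\delta$ so that (11) holds, and then $M\ge\max\{1,\,2\rho\Lambda/(\sigma\gamma\delta)\}$. Let $T$ be as in Lemma 3.1, and put
$$\mathcal U=\{\mathsf K\in\mathcal C_q:\ \|\theta-\theta^\circ\|<1,\ \|\eta-\eta^\circ\|<\delta/2,\ J<\Lambda\}.$$
Let $(\mathscr T_T(\mathsf K_t))$ be a $\sigma$-descent sequence with $\mathsf K_0\in\mathcal U$. Suppose that $\mathsf K_0,\dots,\mathsf K_t\in\mathcal D(\rho,\delta)$. Summing (2) and using (11), we get
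$$\sum_{l=0}^{t}\frac{\max\{\|\theta_{l+1}-\theta_l\|,\,M\|\eta_{l+1}-\eta_l\|\}}{1+\|\theta_l\|}\le\frac{\Lambda}{\sigma\gamma}.$$
It follows that
$$1+\|\theta_{t+1}\|\le(1+\|\theta_0\|)\exp\Big(\frac\Lambda{\sigma\gamma}\Big)\le\rho,\qquad\|\eta_{t+1}-\eta_0\|\le\frac{\rho\Lambda}{M\sigma\gamma}\le\frac\delta2 .$$
So $\mathsf K_{t+1}\in\mathcal D(\rho,\delta)$, and by induction the whole sequence lies in this set. By (11) and Lemma 3.1, $\mathscr T_T(\mathcal U)$ is a $\sigma$-trap of height $H$, with $\gamma_0=M^2\gamma/\rho$. ∎

## 5 Traps for Multivariable Plants and Full-Order Policies

We now allow any number of inputs and outputs. In exchange, we choose the initial policy ourselves.

**Theorem 5.1.** *Let $q\ge3$ and $\mathcal C_{q-3}\ne\varnothing$. For every $\sigma\in(0,1)$ and $H>0$, the set $\mathcal C_q$ contains a $\sigma$-trap of height $H$.*

Almost every full-order stabilizing policy is minimal. By [1, Theorems 3.1 and 3.2], almost every such policy is also non-degenerate, which means that the steady-state correlation $\mathbb E[x\xi^{\mathsf T}]$ is invertible. Since traps are open, we obtain the following consequence.

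**Corollary 5.1.** *Let $A$ be Hurwitz and $n\ge3$. For every $\sigma\in(0,1)$ and $H>0$, there is a set of positive measure of minimal, non-degenerate, full-order policies from which no $\sigma$-descent sequence reaches a cost below $H$ or approaches a stationary point.*

The idea is to run the mechanism of Section 3.2 at high frequency, where the plant is negligible. We use one damped pole and an oscillatory pair. For $0<\epsilon\le1$, write a general policy as
$$A_{\mathsf K}=\begin{bmatrix}\epsilon^{-3}A_{11}&\epsilon A_{12}\\ \epsilon^{-3}A_{21}&A_{22}\end{bmatrix},\quad B_{\mathsf K}=\begin{bmatrix}\epsilon B_1\\B_2\end{bmatrix},\quad C_{\mathsf K}=\begin{bmatrix}\epsilon^{-3}C_1&C_2\end{bmatrix},\qquad A_{11}\in\mathbb R^{3\times3}. \tag{12}$$
Take $k=2$ in Section 3.1. Here and in Appendix B, $\theta$ and $\eta$ denote the fast and slow entries *without* their powers of $\epsilon$.

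Fix a unit vector $e\in\mathbb R^m$, and let $e_1$ be the first unit vector of $\mathbb R^p$. Define the reference point $(\bar\theta,\bar\eta)$ by $A_{12}=0$, $A_{21}=0$, a fixed policy $(A_{22},B_2,C_2)\in\mathcal C_{q-3}$, and
$$A_{11}=\begin{bmatrix}0&1&0\\0&0&1\\-1&-1&-1\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\1\\1\end{bmatrix}e_1^{\mathsf T},\qquad C_1=\begin{bmatrix}e&0&e\end{bmatrix}.$$
This matrix $A_{11}$ has eigenvalues $-1$ and $\pm i$. Put $\phi(\epsilon,\theta,\eta)=\epsilon J(\mathsf K)$.

**Lemma 5.1.** *There are $\gamma,\delta\in(0,1)$ with the following properties.*

1. *At every stabilizing point with $\epsilon\le\delta$, $\|\theta-\bar\theta\|\le\delta$ and $\|\eta-\bar\eta\|\le\delta$, we have $\|\nabla_\theta\phi\|\ge\gamma$.*
2. *For all $\rho,\tau>0$, there is $\delta'\in(0,\delta]$ such that $\phi>\frac12-\tau$ at every stabilizing point with $\epsilon\le\delta'$, $\|\theta-\bar\theta\|\le\rho$ and $\|\eta-\bar\eta\|\le\delta'$.*
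3. *For every $\tau>0$, there is $\theta$ with $\|\theta-\bar\theta\|<\delta/2$ such that, for all small $\epsilon$, the point $(\epsilon,\theta,\bar\eta)$ is stabilizing and has $\phi<\frac12+\tau$.*

The first property controls short steps, and the second rules out long ones. The proof is in Appendix B.

*Proof of Theorem 5.1.* Put $\rho=\delta+1/(\sigma\gamma)$ and $\tau=\sigma\gamma\delta/4<1/4$. Take $\delta'$ from property 2. By property 3, we can fix $\epsilon\le\min\{\delta',1/(4H)\}$ such that the open set
$$\mathcal U=\{\mathsf K\in\mathcal C_q:\ \|\theta-\bar\theta\|<\delta/2,\ \|\eta-\bar\eta\|<\delta'/2,\ \phi<\tfrac12+\tau\}$$
is nonempty. Choose $M$ with $M\epsilon^4\ge2/(\sigma\gamma\delta')$, and let $T$ be as in Lemma 3.1.

Let $(\mathscr T_T(\mathsf K_t))$ be a $\sigma$-descent sequence with $\mathsf K_0\in\mathcal U$. Suppose that $\|\theta_l-\bar\theta\|\le\delta$ and $\|\eta_l-\bar\eta\|\le\delta'$ for all $l\le t$. In (12), every fast entry carries the factor $\epsilon^{-3}$, and every slow entry carries a factor of at least $\epsilon$. Summing (2) and using property 1 therefore gives
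$$\sigma\gamma\max\{\|\theta_{t+1}-\theta_0\|,\;M\epsilon^4\|\eta_{t+1}-\eta_0\|\}\le\phi_0-\phi_{t+1}. \tag{13}$$
The right side is at most $1$. Hence $\|\theta_{t+1}-\bar\theta\|\le\rho$ and $\|\eta_{t+1}-\bar\eta\|\le\delta'$. Property 2 now gives $\phi_{t+1}>\frac12-\tau$. So the right side of (13) is in fact less than $2\tau$, and $\|\theta_{t+1}-\bar\theta\|\le\delta$.

By induction, $\|\nabla_\theta\phi\|\ge\gamma$ and $J\ge1/(4\epsilon)\ge H$ along the whole sequence. By Lemma 3.1, $\mathscr T_T(\mathcal U)$ is the required trap. ∎

## 6 Conclusions

Global optimality of non-degenerate stationary points cannot be strengthened to convergence of sufficient-decrease methods from almost every non-degenerate policy. This fails at full order for every stable plant with at least three states. For plants with a single input or a single output, at orders $q\ge2n+3$, every suboptimal minimal policy has a realization from which these methods fail.

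The transformations we construct may be very ill-conditioned, and we have not bounded their condition numbers. They must depend on $\sigma$, because a direct jump to an optimal policy satisfies (1) for some $\sigma>0$. Our results do not cover methods that violate (1) for every fixed $\sigma$, as coordinate-invariant or reconditioned methods may. We leave open whether Theorem 4.1 has analogues at orders $n+1$ and $n+2$, and for plants with several inputs and several outputs.

## Appendix A: Technical Proofs for Section 4

### A.1 Proof of Lemma 4.1

Suppose that $\|(N,d)\|\,\Gamma(N,d)\to0$ along a sequence in $\mathcal S$. We suppress the sequence index and pass to subsequences freely.

Rescale each pair to unit norm. Formula (6) is homogeneous of degree zero. So at the rescaled pairs, $DJ$ tends to zero on every bounded sequence of variations of the form (8). Let $(\bar N,\bar d)$ be the limit of the rescaled pairs, and put $(\bar\nu,\bar\chi)=\Pi(\bar N,\bar d)\ne0$. In this appendix, bars denote limits.

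**Step 1: The limit has many roots.** Fatou's lemma gives $\bar\chi\ne0$ and $J^\star+\|\bar\nu/\bar\chi\|_2^2\le\Lambda$. The roots of $\bar\chi$ are limits of roots of $\chi$, so their real parts lie in $[-\alpha_1,0]$. In particular, $\bar\chi(\pm\zeta)\ne0$. Since $\|\mathbf G(-\zeta)\|$ is bounded below on $\mathcal B$, we get $\bar\nu\ne0$. The second coefficient of $\chi$ is $\alpha$ times the leading one, so
$$\deg\bar\chi=\ell\quad\text{or}\quad\deg\bar\chi\le\ell-2. \tag{14}$$

Divide $(\bar N,\bar d)$ by the greatest common divisor of its entries to obtain $(N',d')$, and put $(\nu',\chi')=\Pi(N',d')$. By (5), $\Pi$ is invertible on the imaginary axis, so $\nu'$ and $\chi'$ have no common zero there. Since $\|\nu'/\chi'\|_2<\infty$, the polynomial $\chi'$ is Hurwitz and $\deg\nu'<\deg\chi'$.

Let $k=\deg d'$. Comparing leading coefficients with (5) gives $\deg N'<k$ and $\deg\chi'=n+k$. Thus $N'/d'$ is a stabilizing policy of order $k$ with cost at most $\Lambda$. By (7), $k\ge2n+3-q$. If $j$ is the number of roots of $\bar\chi$ in the open left half-plane, counted with multiplicity, then
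$$\ell+j\ge(n+q)+(n+k)\ge4n+3. \tag{15}$$
The remaining steps show that $\ell+j\le4n+2$.

**Step 2: Passage to the disc.** Put $h=(s+\zeta)\chi_L\chi_F$. Its degree is $\mu=2n+1\le\ell-2$. For a polynomial $f$ of nominal degree $k$, define
$$\hat f(z)=(z+1)^kf\Big(\zeta\,\frac{z-1}{z+1}\Big).$$
We use nominal degree $\ell$ for $\chi$ and $\delta\chi$, degree $\ell-1$ for $\nu$ and $\delta\nu$, and degree $\mu$ for $h$. The open left half-plane corresponds to the open unit disc. The coefficient of $z^k$ in $\hat f$ is $f(\zeta)$, and $\hat f(0)=f(-\zeta)$. Moreover, $(z+1)^2$ divides $\hat f$ if and only if $\deg f\le k-2$.

Call a variation with these nominal degrees *admissible* if $(z+1)^2$ divides $\widehat{\delta\chi}$ and
$$(\widehat{\delta\nu},\widehat{\delta\chi})\equiv g\cdot(\hat\nu,\hat\chi)\pmod{\hat h}$$
for some scalar polynomial $g$. We claim that admissible variations come from (8).

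In the variable $s$, the congruence reads $(\delta\nu,\delta\chi)=\tilde g\,(\nu,\chi)+h\tilde f$, where $\tilde g$ and $\tilde f$ are rational with no finite pole other than $\zeta$. By (5),
$$\Pi^{-1}(\delta\nu,\delta\chi)=\tilde g\,(N,d)+(s+\zeta)\Pi'\tilde f .$$
The left side has no pole at $\zeta$, so both sides equal a polynomial pair $(\delta N,\delta d)$. At $-\zeta$, this pair is proportional to $(N,d)$. Also, (5) gives $\deg\delta N\le q-1$ and $\deg\delta d\le q-2$. So it has the form (8), with $(f_1,f_2)$ bounded whenever $(\delta\nu,\delta\chi)$ is bounded. This proves the claim.

We now drop the hats. After rescaling by convergent nonzero constants, $\chi$ and $\bar\chi$ are monic of degree $\ell$ in $z$, and neither vanishes at $0$. Write $f^\#(z)=z^kf(1/z)$ for nominal degree $k$. Then $h^\#$ and $\chi^\#$ have no roots in the closed unit disc. Let $[\,\cdot\,]$ denote $\frac1{2\pi i}\oint_{|z|=1}\cdot\,dz$.

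The squared norm in (6) is $2\zeta$ times the mean of $\|\nu/\chi\|^2$ on the unit circle. Differentiating, we find that
$$\Big[\frac{(\nu^\#)^{\mathsf T}}{\chi^\#}\cdot\frac{\chi\,\delta\nu-\nu\,\delta\chi}{\chi^2}\Big]\longrightarrow0 \tag{16}$$
for every bounded sequence of admissible variations.

**Step 3: Varying the numerator.** Since $\chi$ and $\chi^\#$ are coprime, there are vector polynomials $a,b$ of degree less than $\ell$ with
$$h\nu^\#=a\chi^\#+b\chi . \tag{17}$$
They may be unbounded along the sequence. Put $a^\#=z^{\mu-1}a(1/z)$ and $b^\#=z^{\mu-1}b(1/z)$, which are Laurent polynomials. Reflecting (17) gives
$$h^\#\nu=a^\#\chi+b^\#\chi^\#. \tag{18}$$

Take $\delta\chi=0$ and $\delta\nu=hf$, where $f$ is a vector polynomial of degree less than $\ell-\mu$. By (17), the expression in (16) equals $[a^{\mathsf T}f/\chi]$. Hence the coefficients of $z^{-1},\dots,z^{-(\ell-\mu)}$ in the expansion of $a/\chi$ at infinity tend to zero. Multiplying by $\chi$ shows that the coefficients of $a$ of degree at least $\mu$ tend to zero. By (17), so do the coefficients of $b\chi$ of degree at least $\ell+\mu$. Since $\chi$ is monic and bounded, the coefficients of $b$ of degree at least $\mu$ also tend to zero.

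Suppose that $b\to0$ along a subsequence. By (17), $a$ then converges to a polynomial $\bar a$ of degree less than $\mu$. Equation (18) gives $h^\#\bar\nu=\bar a^\#\bar\chi$, where $\bar a^\#$ is a polynomial. Since $\bar\chi$ is coprime to $h^\#$, it divides $\bar\nu$. This is impossible, because $\bar\nu\ne0$ has degree less than $\ell$.

So $\|b\|$ is bounded away from zero, and we may assume that $b/\|b\|$ tends to some $\bar b\ne0$ of degree less than $\mu$. Put $\beta=\bar b^{\mathsf T}\bar b^\#$. This is a polynomial with $\beta(z)=z^{2\mu-2}\beta(1/z)$. It is nonzero, since it equals $z^{\mu-1}\|\bar b(z)\|^2$ on the unit circle.

**Step 4: Varying the denominator.** For a scalar polynomial $f$ of degree less than $\ell$ and a number $g_0$, define
$$\delta\chi=(hf\bmod\chi)+g_0\chi=hf+g\chi,\qquad \delta\nu=(g\nu\bmod h)=g\nu+hf_1 .$$
These equations define the polynomials $g$ and $f_1$, which are bounded when $(f,g_0)$ is bounded. The variation is admissible exactly when $(f,g_0)$ is in the kernel of the linear map
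$$(f,g_0)\mapsto\big(\delta\chi(-1),\ \delta\chi'(-1)\big). \tag{19}$$
This map depends continuously on $\chi$. It is onto $\mathbb R^2$, also for $\bar\chi$, because $\delta\chi=hf$ when $\deg f\le1$ and $g_0=0$, and $h(-1)\neq0$. Consequently, every element of its kernel at $\bar\chi$ is a limit of elements of the kernels along the sequence.

Consider such a convergent sequence of kernel elements. The second factor in (16) equals $hr$, where $r=(f_1\chi-f\nu)/\chi^2$. That factor vanishes at infinity, so $r=O(z^{-\mu-1})$. By (17), the expression in (16) is
$$[a^{\mathsf T}r]+\Big[\frac{b^{\mathsf T}f_1}{\chi^\#}\Big]-\Big[\frac{f\,b^{\mathsf T}\nu}{\chi\chi^\#}\Big].$$

In the first term, move the contour to $|z|=2$. The part of $a$ of degree less than $\mu$ contributes zero, because its product with $r$ is $O(z^{-2})$. The rest of $a$ contributes $o(1)$ by Step 3. The second term is zero, since its integrand is holomorphic on the closed disc.

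Let $\operatorname{Res}_\chi$ denote the sum of the residues at the roots of $\chi$. These roots are nonzero, so (18) shows that the third bracket equals
$$\operatorname{Res}_\chi\frac{f\,b^{\mathsf T}b^\#}{h^\#\chi}.$$
This is an integral over the boundary of a fixed annulus that contains the roots of $\bar\chi$ and excludes $0$ and the roots of $h^\#$. We may therefore divide by $\|b\|^2$ and pass to the limit. We obtain
$$\operatorname{Res}_{\bar\chi}\frac{f\beta}{h^\#\bar\chi}=0 \tag{20}$$
whenever $(f,g_0)$ is in the kernel of (19) at $\bar\chi$.

**Step 5: Counting roots.** We claim that, for some real $\lambda$, the polynomial $\bar\chi$ divides
$$E=(z+1)^2\beta-\lambda hh^\# .$$
We use a standard fact. If $\psi$ is holomorphic at the roots of a polynomial $P$, and $\operatorname{Res}_P(f\psi/P)=0$ for all $f$ with $\deg f<\deg P$, then $\psi$ vanishes at those roots with their multiplicities.

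Suppose first that $\bar\chi(-1)=0$. By (14), $(z+1)^2$ divides $\bar\chi$. So the kernel contains $(f,0)$ whenever $(z+1)^2$ divides $f$. By (20), $\bar\chi/(z+1)^2$ divides $\beta$, and the claim holds with $\lambda=0$.

Suppose next that $\bar\chi(-1)\ne0$. For each $f$, we can choose $g_0$ so that $\delta\chi(-1)=0$. The remaining condition is that the derivative of $(hf\bmod\bar\chi)/\bar\chi$ vanishes at $-1$. By the residue theorem, this is equivalent to
$$\operatorname{Res}_{\bar\chi}\frac{fh}{(z+1)^2\bar\chi}=0 .$$
The functional of $f$ in (20) vanishes on the kernel of this one, so it is $\lambda$ times this one for some real $\lambda$. Therefore
$$\operatorname{Res}_{\bar\chi}\frac{fE}{(z+1)^2h^\#\bar\chi}=0$$
for all $f$ of degree less than $\ell$, which proves the claim.

Finally, $E\ne0$. Otherwise, evaluation at $-1$ would give $\lambda=0$, and then $\beta=0$. The polynomial $E$ has degree at most $2\mu$ and satisfies $E(z)=z^{2\mu}E(1/z)$. It vanishes at the $\ell$ roots of $\bar\chi$, which lie in the closed disc. It also vanishes at the reciprocals of the $j$ roots in the open disc. Hence $\ell+j\le2\mu=4n+2$, which contradicts (15). ∎

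### A.2 Proof of Lemma 4.2

We return to the variable $s$ and to monic $d$. It suffices to bound the ratio along any sequence in $\mathcal S$ for which $(N,d)\to(\bar N,\bar d)$ and $\iota\to\bar\iota\in\mathcal B$.

Factor $\bar\chi=\bar\chi_a\bar\chi_s$ into monic polynomials, where $\bar\chi_a$ collects the imaginary roots. If $\bar\chi_a=1$, then $DJ$ is bounded and there is nothing to prove. By Fatou's lemma, $\bar\chi_a$ divides $\bar\nu$. By (5), it then divides $\bar N$ and $\bar d$. If $\deg\bar\chi_a=q$, we would have $\bar N=0$ and $\bar d=\bar\chi_a$, so $\bar\iota=0\notin\mathcal B$. Hence $\deg\bar\chi_a\le q-1$.

Near the limit, there are analytic decompositions $\chi=\chi_a\chi_s$ and $\nu/\chi=\nu_a/\chi_a+\nu_s/\chi_s$ into strictly proper terms, with $\bar\nu_a=0$. The inner product of the two terms is a contour integral of $(\nu_s/\chi_s)(-s)^{\mathsf T}(\nu_a/\chi_a)(s)$ around the roots of $\bar\chi_a$. Therefore
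$$J=\|\nu_a/\chi_a\|_2^2+J_{\rm reg},$$
where $J_{\rm reg}$ is analytic in a full neighborhood of the limit. With $\Psi(N,d)=(\nu_a,\chi_a)$, we get $DJ-DJ_{\rm reg}=\lambda\circ D\Psi$ for some linear functional $\lambda$ that depends on the point.

At the limit, $D\Psi$ is onto even when restricted to the variations (8). To see this, note that $s+\zeta$ and $\Pi$ are invertible modulo $\bar\chi_a$, and $\deg\bar\chi_a\le q-1$. So the variations (8) produce every value of $(\delta\nu,\delta\chi)$ modulo $\bar\chi_a$. Moreover,
$$\delta\chi\equiv\bar\chi_s\,\delta\chi_a,\qquad\delta\nu\equiv\bar\chi_s\,\delta\nu_a+\bar\nu_s\,\delta\chi_a\pmod{\bar\chi_a},$$
and this triangular system is invertible.

The restricted derivative thus has a uniformly bounded right inverse near the limit. It follows that $\|\lambda\|=O(1+\Gamma)$, and so $\|DJ\|=O(1+\Gamma)$. ∎

## Appendix B: Proof of Lemma 5.1

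Let $A_0,B_0,C_0$ be the closed-loop matrices of the policy $(A_{22},B_2,C_2)$. Order the closed-loop states of (12) as $(\xi_1,x,\xi_2)$. Divide $\xi_1$ by $\epsilon^4$ and $(x,\xi_2)$ by $\epsilon^2$. If $\mathbf T$ is the closed-loop transfer matrix, then $\epsilon^{-1}\mathbf T(s/\epsilon^3)$ has squared norm $\epsilon J=\phi$ and the realization
$$\mathcal A=\begin{bmatrix}A_{11}&\epsilon^2E_{12}\\ \epsilon^2E_{21}&\epsilon^3A_0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}[\,0\ \ B_1]\\ \epsilon B_0\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}\begin{bmatrix}0\\C_1\end{bmatrix}&\epsilon C_0\end{bmatrix},$$
where $E_{12}=[B_1C\ \ A_{12}]$ and $E_{21}=\begin{bmatrix}BC_1\\A_{21}\end{bmatrix}$. These matrices are polynomial in $(\epsilon,\theta,\eta)$.

At $\epsilon=0$ and $\eta=\bar\eta$, the only nonzero block of the transfer matrix is
$$\mathbf G_\theta(s)=\frac{(s+2)(es^2+c_1s+c_0)}{s^3+s^2+d_1s+d_0}-e,\qquad\theta=(-d_0,-d_1,c_0,c_1).$$
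This follows from (10) with $\zeta=2$.

**Property 2.** Extend $\phi$ to all parameter values, including $\epsilon=0$, as follows. Set $\phi=\|\mathcal C(sI-\mathcal A)^{-1}\mathcal B\|_2^2$ if $\mathcal A$ has no eigenvalue in the open right half-plane, and $\phi=\infty$ otherwise. By Fatou's lemma, this extension is lower semicontinuous. Lemma 3.2 with $\alpha=1$ and $\zeta=2$ gives $\phi(0,\theta,\bar\eta)\ge\frac12$ for every $\theta$. Property 2 follows by compactness of the ball $\|\theta-\bar\theta\|\le\rho$.

**A local formula.** We work near $(0,\bar\theta,\bar\eta)$, and write $O(\epsilon^k)$ for $\epsilon^k$ times an analytic function. Since $A_{11}$ is invertible, the implicit function theorem gives a similarity $I+O(\epsilon^2)$ that block-diagonalizes $\mathcal A$.

The first block has simple eigenvalues $\lambda=-a+i\omega$ near $i$, its conjugate, and one eigenvalue near $-1$. The second block is $\epsilon^3(A_0+O(\epsilon))$, and its input and output matrices are $O(\epsilon)$. For small $\epsilon>0$, this block is stable, and its squared norm is $O(\epsilon)$.

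Split the transfer matrix into these four parts. Let $Z$ be its residue at $\lambda$. Each of the two oscillatory parts has squared norm $\|Z\|^2/(2a)$. The squared norm of the part near $-1$, and all cross terms, are given by Sylvester equations that are nonsingular at the reference point. Hence, at stabilizing points,
$$\phi=\phi_{\rm reg}+\|Z\|^2/a,$$
with $\phi_{\rm reg}$ analytic near $(0,\bar\theta,\bar\eta)$.

Write $Z=(\mathcal C\varphi)(\psi^{\mathsf T}\mathcal B)$, where $\varphi=(\varphi_1,\varphi_x,\varphi_2)$ and $\psi$ are analytic right and left eigenvectors with $\psi^{\mathsf T}\varphi=1$. The reference pair $(A_{11},B_1)$ is controllable. So we can normalize $\psi$ to make the entry of $\psi^{\mathsf T}\mathcal B$ for the first sensor noise equal to $1$.

Put $\upsilon=C_1\varphi_1+\epsilon C_2\varphi_2\in\mathbb C^m$. The eigenvector equation gives $(\lambda I-\epsilon^3A)\varphi_x=\epsilon^2B\upsilon$. Thus $\mathcal C\varphi=(P\upsilon,\upsilon)$ with $P=\epsilon^3Q^{1/2}(\lambda I-\epsilon^3A)^{-1}B$. Define the real-analytic function
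$$r=\|\psi^{\mathsf T}\mathcal B\|\,(I+P^*P)^{1/2}\upsilon\in\mathbb C^m .$$
Then
$$\phi=\phi_{\rm reg}+\|r\|^2/a. \tag{21}$$

At $\epsilon=0$ and $\eta=\bar\eta$, the vector $r$ is the residue of $\mathbf G_\theta$ at $\lambda$. There $(a,\omega,r)$ are local coordinates for $\theta$. Indeed, $(a,\omega)$ are coordinates for $(d_0,d_1)$ because the roots are simple, and $r$ is then an invertible affine function of $(c_0,c_1)$. The reference point is $(a,\omega,r)=(0,1,0)$.

The poles of $\mathbf G_\theta$ sum to $-1$, and $\mathbf G_\theta(-2)=-e$. Therefore
$$\mathbf G_\theta=\frac{r_0}{s+1-2a}+\frac r{s-\lambda}+\frac{\bar r}{s-\bar\lambda},\qquad r_0=(1+2a)\Big(e-2\operatorname{Re}\frac r{2+\lambda}\Big).$$
Consequently,
$$\phi_{\rm reg}=\frac{\|r_0\|^2}{2(1-2a)}+4\operatorname{Re}\frac{r_0^{\mathsf T}r}{1-2a-\lambda}-\operatorname{Re}\frac{r^{\mathsf T}r}{\lambda}.$$
Up to terms of second order in $(a,\omega-1,r)$, this equals
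$$\frac12+3a+2\operatorname{Re}\Big(\frac{3+6i}{5}\,e^{\mathsf T}r\Big). \tag{22}$$

**Property 1.** With $b=r/a$, differentiating (21) gives
$$D_\theta\phi=D_\theta\phi_{\rm reg}+2\operatorname{Re}(b^*D_\theta r)-\|b\|^2D_\theta a. \tag{23}$$
Freeze the three derivatives on the right at the reference point, and let $b\in\mathbb C^m$ be arbitrary. By (22), the resulting covector has $a$-component $3-\|b\|^2$ and $r$-component $2\big(b+\frac{3-6i}5e\big)$.

These two components cannot both vanish, because $\big|\frac{3-6i}5\big|^2=\frac95\ne3$. The first one grows quadratically in $b$. So the norm of the frozen covector is at least $2\gamma(1+\|b\|^2)$ for some $\gamma\in(0,1)$. By continuity of the three derivatives, (23) has norm at least $\gamma(1+\|b\|^2)$ throughout a neighborhood of the reference point. This determines $\delta$.

**Property 3.** Choose $\theta$ with coordinates $(a,1,0)$, where $a>0$ is small. Then $A_{11}$ is Hurwitz, so the block-diagonal form shows that $(\epsilon,\theta,\bar\eta)$ is stabilizing for all small $\epsilon>0$. By (21) and (22), its value of $\phi$ tends to $\frac12+O(a)$ as $\epsilon\to0$. ∎
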